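# Learning a $k$-Mark Subgraph Search Takes $2k$ Marks: A Sharp Worst-Case Threshold for MPNN Runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** MAG-GNN replaces the enumeration of node-marked graphs by a reinforcement learning agent that moves $k$ marks, one at a time. We ask whether a good agent can be learned whenever one exists. We study learners that access a graph only through message-passing (MPNN) runs on marked copies. They start from random node tuples, break ties at random, cannot copy or restore a tuple, and combine different tuples only at the graph level.

For every fixed $k$, we construct classification tasks on featureless, bounded-degree, $n$-node graphs that a $k$-mark agent solves in $O(n)$ runs. Every such learner with at most $2k-1$ marks per tuple needs $2^{\Omega(n)}$ runs to gain a constant advantage over guessing, on average over the tasks. This holds regardless of memory, computing power and task-independent pre-training.

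The range $2k-1$ is optimal. With $2k$ marks, one task-independent procedure simulates all $k$-mark agents with $T$ runs, up to error $\varepsilon$, using $\mathrm{poly}(n^k,T,1/\varepsilon)$ runs. This upper bound counts MPNN runs only, not the computation between them.

## 1 Introduction

Message-passing neural networks (MPNNs) distinguish no more graphs than color refinement does [2, 3]. Subgraph GNNs pass this limit by marking a tuple of $k$ nodes, running an MPNN, and pooling over all $n^k$ tuples [4]. Kong et al. [1] proposed to search for informative tuples instead. Their Magnetic GNN (MAG-GNN) starts from random tuples and lets a reinforcement learning (RL) agent move the marks.

The approach needs a good agent to exist, and it needs training to find that agent. Existing theory concerns the first requirement. Kong et al. give graphs on which one well-chosen move replaces linearly many random moves [1, Theorem 2]. Bevilacqua et al. [5] give graphs on which $\ell$ selected subgraphs replace $\Theta(\ell\log\ell)$ random ones.

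The second requirement is where Kong et al. report difficulty. They observe tasks on which good markings exist but Q-learning misses them, and they suggest that stronger RL methods could ease training. They also propose to pre-train one agent and reuse it across tasks. This leads to our question: *if some agent with $k$ marks solves a task quickly, what does it take to learn the task?*

We show that, in the worst case, the answer is decided by the number of marks used in training. For fixed $k$, in the access model of Section 2:

- **With at most $2k-1$ marks, learning can take $2^{\Omega(n)}$ MPNN runs**, although $k$ marks and $O(n)$ runs solve the task (Theorem 1). No RL algorithm or pre-training avoids this. The theorem also raises the known gap between well-chosen and random moves from linear to exponential, and extends it from random moves to every task-independent policy.
- **With $2k$ marks, polynomially many runs always suffice** (Theorem 3). The extra marks are needed only in training (Corollary 4).

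The lower bound is our main result. Its difficulty is that a subgraph search is much stronger than an agent in a typical hard RL instance. It sees the color refinement of the whole graph, can send a mark anywhere, and can walk back along its route. We construct an undirected graph through which marks can nevertheless carry information in only one direction.

## 2 Preliminaries

**Marked graphs and colors.** Graphs are finite, simple and undirected, and may have node features. For a tuple $\boldsymbol v\in V^K$, the marked graph $G(\boldsymbol v)$ has mark $j$ on node $v_j$. Color refinement computes
$$\chi^0(z)=\big(\text{feature of }z,\ \{j:v_j=z\}\big),\qquad \chi^{r+1}(z)=\big(\chi^r(z),\{\!\{\chi^r(z'):z'\in\mathcal N(z)\}\!\}\big).$$
The *color* of $z$ is the sequence $(\chi^r(z))_{r\ge0}$, and the *histogram* is the multiset of all colors. The histogram and the color of a node determine that node's embedding under every MPNN.

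**Search procedures.** A *procedure of order $K$* is a randomized algorithm with unlimited memory and computation. It accesses its input graphs through two operations.

- **Open.** Choose an input graph and create a uniformly random tuple in $V^K$.
- **Move.** Choose an existing tuple, an index $j$, and a color in that tuple's current histogram. Mark $j$ moves to a uniformly random node of that color.

Each operation returns the new histogram of the tuple and counts as one *run*. Any number of tuples may be kept. The *transcript* is the list of operations and histograms. An *agent* is a procedure that takes one graph and outputs a prediction. A procedure can also move a mark uniformly within a union of color classes, by first sampling a class in proportion to its size. We write TV for total variation distance.

**MAG-GNN as a procedure.** Suppose that ties in the Q-table are broken uniformly at random, that each marked graph is pooled separately, and that the state matrix is computed from embeddings rather than node indices. Then MAG-GNN is an agent.

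Its training is a procedure too. Q-values, rewards, losses and gradients are functions of histograms, chosen colors and labels. Episodes start from random tuples, and experience replay only re-evaluates marked graphs already seen. The model therefore covers the ORD, SIMUL and PRE training schemes of [1].

## 3 Motivation

This section gives the idea of the construction informally.

Suppose that $k$ marks hold one share each of a hidden bit. They can carry the bit along a corridor of parity gadgets of width $k$, and fewer marks cannot. A tuple with $2k-1$ marks thus acts as a single courier with some spare markers. It cannot leave one copy of the bit behind and carry off another.

Let a corridor split into two indistinguishable sides that meet again, and let exactly one side flip the bit. A courier who forgets which side it took loses the bit. A long chain of such loops defeats the spare markers and erases the bit. A chain without flips preserves the bit, and looks the same to the courier.

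Now place an erasing chain and a preserving chain in parallel. At the *left* end of each, put a tag that takes $k$ marks to read. A courier moving right reads the tag before it commits to a chain. A courier moving left reads the tag too late, and loses the bit with probability $1/2$.

A secret password specifies which tags are safe in the middle of a long series of such stages. To test a guess, the courier must bring its bit to an end of the graph. Going forward requires the whole password, and going back almost surely erases the bit. With $2k$ marks this obstacle disappears, because two couriers can meet anywhere and compare what they hold.

## 4 The magnetic lock

Fix $k,L\ge1$, and put $K=2k-1$, $R=2K+1$, $\ell=4k+2$ and $Z=\mathbb F_2^2$.

**Network:** We first build an auxiliary graph $\Gamma$. Its vertices are called *stations* and its edges *links*, and each link has a left and a right end.

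- A *diamond* consists of an entry station, an exit station, and two paths of length two between them, called sides $0$ and $1$.
- A *chain* consists of $R$ diamonds in series.
- A *branch* is one link, its *tag link*, followed by a chain.
- A *stage* consists of two branches, numbered $0$ and $1$, that share their first and last stations.

The network consists of $3L$ stages in series, with one *secret link* inserted after stage $L$. Its first and last stations are the two *terminals*, called the source and the sink. The *middle* consists of the secret link and stages $L+1,\dots,2L$. The first $L$ stages and the last $L$ stages are the two *outer blocks*. Note that $\Gamma$ has no triangle.

**Signs:** Let $w=(w_{L+1},\dots,w_{2L})\in\{0,1\}^L$ be a password, and put $w_i=0$ in the outer blocks. Let $b\in\{0,1\}$ be the class label. A *frame* consists of a bit $f_i$ for every stage $i$ and a bit $u_D$ for every diamond $D$.

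Branch $j$ of stage $i$ has *tag* $j+f_i\in\mathbb F_2$. The branch and its chain are *quiet* if the tag equals $w_i$, and *noisy* otherwise. Every link $e$ receives a sign $\sigma_e\in Z$:

| Link | Sign |
|---|---|
| tag link of branch $j$ of stage $i$ | $(0,\ j+f_i)$ |
| first link on side $j$ of a diamond $D$ in a noisy chain | $(j+u_D,\ 0)$ |
| secret link | $(b,\ 0)$ |
| any other link | $(0,0)$ |

**Equations:** All variables take values in $Z$. Station $s$ has variables $x_{s,1},\dots,x_{s,k}$. A link $e$ from $s$ to $s'$ has constraints $(e,i,c)$, for *rails* $i\in[k]$ and *columns* $c\in[\ell]$.

- The constraints $(e,i,c)$ and $(e,i,c+1)$ share two *horizontal* variables.
- The constraints $(e,i,c)$ and $(e,i+1,c)$ share one *vertical* variable.
- The constraint $(e,i,1)$ contains $x_{s,i}$, and $(e,i,\ell)$ contains $x_{s',i}$.

The variables in the first two items occur nowhere else, and we assign them to rail $i$ and column $c$. Together with the constraints, they form the *corridor* of $e$.

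Each constraint says that its variables sum to $0$, except that $(e,1,1)$ has right-hand side $\sigma_e$. Adding all constraints of a corridor gives
$$\sum_i x_{s,i}+\sum_i x_{s',i}=\sigma_e. \tag{1}$$

**Graph:** We apply the construction of Cai, Fürer and Immerman [6]. A *site* is a variable or a constraint. Its *scope* is the variable itself, or the set of variables in the constraint. The nodes are the pairs $(p,\alpha)$, where $p$ is a site and $\alpha$ is an assignment to its scope, required to satisfy $p$ if $p$ is a constraint. A constraint node $(p,\alpha)$ is adjacent to $(x,\alpha(x))$ for each $x$ in its scope.

The *type* of a site is its name with the stage, branch and side indices deleted. Non-terminal end stations of stages all have the same name for this purpose. The terminals and the secret link have names of their own. The feature of a node consists of:

- the type of its site;
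- the second coordinate of its value, if the site is a station variable;
- its whole value, if that station is a terminal.

Call this graph $G(\sigma)$. It has $O(k^3)$ different features. Exchanging the sides of a diamond, or the branches of a stage, preserves features. Hence the isomorphism type of $G(\sigma)$ depends on $(w,b)$ but not on the frame.

Finally, number the features $1,2,\dots$, and replace feature $f$ of each node by a pendant path of length $f$. Call the resulting graph $G_{w,b}$. It is featureless and connected, and its degrees are bounded by an absolute constant. Its number of nodes is $n=\Theta_k(L)$, the same for all $w$ and $b$.

**Theorem 1.** *Let $k,L\ge1$.*

*(a) For every $w$ there is an agent of order $k$ that uses one tuple and $O_k(L)$ runs, and outputs $b$ on $G_{w,b}$ with probability at least $1-e^{-L}$. It uses only $O_k(1)$ rounds of message passing per run.*

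*(b) For every procedure of order at most $2k-1$ with $r$ input graphs and at most $Q$ runs, there is a distribution $P_0$ with the following property. Fix any $b_1,\dots,b_r$, and let $P_w$ be the law of the transcript on $G_{w,b_1},\dots,G_{w,b_r}$. Then, for uniformly random $w$,*
$$\mathbb E_w\,\mathrm{TV}(P_w,P_0)\le \xi:=3k\,4^k\,Q\,2^{-L}.$$

The proof is in Appendices A.1 and A.2. Since $P_0$ depends on neither the password nor the labels, the theorem limits both training and transfer.

**Corollary 2.** *Consider procedures of order at most $2k-1$ with at most $Q$ runs in total.*

1. *Given labeled copies of $G_{w,0}$ and $G_{w,1}$, such a procedure classifies a test graph $G_{w,b}$ correctly with probability at most $\frac12+\xi$, for uniform $w$ and $b$.*
2. *For every such procedure on one graph, there is a $w$ for which no function of its transcript predicts a uniform $b$ with probability above $\frac12+\xi$. This holds even if the function is chosen with knowledge of $w$.*

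*Proof.* Under $P_0$, every prediction of a uniform $b$ succeeds with probability $\frac12$, which gives (1). By the triangle inequality, for some $w$ the transcripts on $G_{w,0}$ and $G_{w,1}$ are within distance $2\xi$, which gives (2). ∎

Pre-training on data independent of $w$ only changes which procedure is used, so it need not be counted in $Q$. Part (2) applies in particular to random moves and to any frozen pre-trained agent.

### 4.1 Training with $2k$ marks

One more mark changes the picture on all graphs. A tuple of order $2k$ can run two independent searches of order $k$ and test whether they end at the same tuple. This test is all we use (proofs in Appendix A.3).

**Theorem 3.** *For all $n\ge2$, $k,T\ge1$ and $\varepsilon\in(0,1)$, there is a procedure of order $2k$ that makes $\mathrm{poly}(n^k,T,1/\varepsilon)$ runs on any $n$-node graph $G$ and outputs a graph $\widehat G$. With probability at least $1-\varepsilon$, every agent of order $k$ with at most $T$ runs has transcript laws on $G$ and on $\widehat G$ within total variation distance $\varepsilon$.*

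The procedure does not depend on the task. A prediction head can imitate any such agent by simulating it on $\widehat G$. The procedure can also be used to train an agent of the original order.

**Corollary 4.** *Let $\Pi$ be a finite class of order-$k$ agents with at most $T$ runs, and let the loss take values in $[0,1]$. Given samples from any distribution of labeled $n$-node graphs, a procedure of order $2k$ finds, with probability at least $1-\varepsilon$, a member of $\Pi$ whose expected loss is within $\varepsilon$ of the best. It makes $\mathrm{poly}(n^k,T,\log|\Pi|,1/\varepsilon)$ runs.*

The agents of Theorem 1(a) form a class with $\log_2|\Pi|\le L$. So for every $k$, both statements become false if $2k$ is replaced by $2k-1$.

## 5 Related work

**Subgraph selection.** Learned selection appears in OSAN [4], MAG-GNN [1] and Policy-Learn [5]. The separations in [1, 5] show that suitable weights exist. They do not bound the cost of finding those weights.

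**Lower bounds from parity gadgets.** Our gadgets come from [6], and their use on long grids follows Fürer [7]. Keeping a parity defect away from the marks is the cops-and-robber argument of Dawar and Richerby [8]. Neuen and Schweitzer [9] prove exponential lower bounds on the search trees of individualization-refinement algorithms. Nerem et al. [10] prove that MPNNs with a fixed palette of independent random colors can need exponentially many trials. Theorem 1 concerns adaptive learners, and its instances are easy for the very model being trained. The one-way stage and the reduction of $2k-1$ marks to one courier are, to our knowledge, new.

**Learning under partial observation.** Combination locks are the standard hard instances for partially observable RL [11, 12, 14]. There, irreversible transitions can be imposed by definition, whereas we must obtain them from an undirected graph. Polynomial sample bounds are known under revealing observations [12, 19], latent states shown in hindsight [13], repeated observations of distinguishable states [14], and conditional samples [15].

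The idea of letting two explorers meet is due to Bender and Slonim [16], who treat deterministic transitions. Our proof of Theorem 3 combines it with barycentric spanners [17, 15], elimination with a volume argument [18, 19], and Scheffé tests [20].

## 6 Conclusions

For subgraph search, expressing a solution and learning it require different resources. A task can be easy with $k$ marks and exponentially hard to learn with $2k-1$, while $2k$ marks always give a polynomial number of runs. Since the upper bound uses only an equality test between two tuples, it suggests letting tuples see one another at the node level during training.

**Limitations.** The results are worst-case, and we report no experiments. The agents of Theorem 1(a) take linearly many steps, far more than those trained in [1]. The lower bound does not cover learners that use node indices, read the adjacency matrix directly, or resume a search from a saved tuple. Tuples that are pooled node by node count as one larger tuple. The polynomial in Theorem 3 has high degree, and we do not claim that its procedure is computationally efficient.

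## References

[1] L. Kong, J. Feng, H. Liu, D. Tao, Y. Chen, M. Zhang. MAG-GNN: Reinforcement learning boosted graph neural network. NeurIPS 2023.

[2] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR 2019.

[3] C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. AAAI 2019.

[4] C. Qian, G. Rattan, F. Geerts, C. Morris, M. Niepert. Ordered subgraph aggregation networks. NeurIPS 2022.

[5] B. Bevilacqua, M. Eliasof, E. Meirom, B. Ribeiro, H. Maron. Efficient subgraph GNNs by learning effective selection policies. ICLR 2024.

[6] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.

[7] M. Fürer. Weisfeiler-Lehman refinement requires at least a linear number of iterations. ICALP 2001.

[8] A. Dawar, D. Richerby. The power of counting logics on restricted classes of finite structures. CSL 2007.

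[9] D. Neuen, P. Schweitzer. An exponential lower bound for individualization-refinement algorithms for graph isomorphism. STOC 2018.

[10] R. R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809.

[11] A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS 2016.

[12] C. Jin, S. Kakade, A. Krishnamurthy, Q. Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. NeurIPS 2020.

[13] J. Lee, A. Agarwal, C. Dann, T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. ICML 2023.

[14] J. Guo, M. Chen, H. Wang, C. Xiong, M. Wang, Y. Bai. Sample-efficient learning of POMDPs with multiple observations in hindsight. arXiv:2307.02884.

[15] A. Liu, A. Moitra. Model stealing for any low-rank language model. arXiv:2411.07536.

[16] M. Bender, D. Slonim. The power of team exploration: Two robots can learn unlabeled directed graphs. FOCS 1994.

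[17] B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. STOC 2004.

[18] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML 2017.

[19] Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT 2022.

[20] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[21] R. Bhatia. *Matrix Analysis*. Springer, 1997.

# Appendix

## A Proof of theorems

### A.1 Proof of Theorem 1(a)

In $G_{w,b}$, pendant nodes have degree at most two and all other nodes have larger degree. So $O(k^3)$ rounds of message passing recover the features, and we may work in $G(\sigma)$.

Say that the marks *hold $\theta$ at $s$* if each mark $i$ is on a node $(x_{s,i},a_i)$ and $\sum_i a_i=\theta$. The second coordinate of $\theta$ is then visible from the features. At a terminal, all of $\theta$ is visible.

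To *sweep* a link $e$ from $s$ to $s'$, go through the columns $c=1,\dots,\ell$, and within each column through the rails $i=1,\dots,k$. Move mark $i$ to a uniformly random node that has the type of $(e,i,c)$ and satisfies two conditions:

- It agrees with the current mark $i$ on the variables to its left.
- If $i>1$, it agrees with mark $i-1$ on their shared vertical variable.

Such nodes exist because a variable to the right is still unconstrained. Agreement means adjacency to the mark, or a common neighbor of each prescribed type, so two rounds of message passing detect it. After column $\ell$, move each mark to its neighbor at $s'$.

The first move enters one corridor, and agreement keeps all marks in that corridor. If two links of the same type leave $s$, each is taken with probability $\frac12$. The assignments visited solve the equations of the corridor, so by (1) the marks now hold $\theta+\sigma_e$ at $s'$. Sweeps from right to left are symmetric.

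The agent first puts its marks on the source nodes of value $0$, whose features are unique. In stage $i$, it sweeps a random tag link and reads the tag from the change in the second coordinate. If the tag differs from $w_i$, it sweeps back and tries again. Otherwise it sweeps through the quiet chain.

Among the links used, only the secret link can have a nonzero first coordinate. So the first coordinate held at the sink is $b$.

The agent needs $3L$ successful attempts, and we stop it after $12L$ attempts. By Hoeffding's inequality, it fails with probability at most $\exp(-2(3L)^2/(12L))\le e^{-L}$. It makes $O_k(L)$ runs. ∎

### A.2 Proof of Theorem 1(b)

Unused marks can be ignored, so we assume that the order is $K=2k-1$.

It suffices to treat the graphs $G(\sigma)$ with features. Indeed, a mark at depth $d$ on the pendant path of $z$ can be simulated by marking $z$ and remembering $d$. The color of any node of $G_{w,b}$ is then determined by its depth, the color of its base node in $G(\sigma)$, and the remembered depths. Each run is therefore simulated by one run.

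#### Step 1: Revealing the sites

The *interior* of a stage or diamond consists of its corridors and the variables of its stations, except for its two end stations. A stage or diamond is *occupied* by a tuple if its interior holds a mark of that tuple. We modify the process in three ways.

1. A new tuple starts with no marks, and its marks are placed by $K$ uniformly random moves. There are now at most $KQ$ moves in total.
2. Each tuple has its own copy of the graph, with its own uniformly random frame. After each move of the tuple, the bits of all unoccupied stages and diamonds are redrawn independently and uniformly.
3. The full name of its site is added to the feature of each node.

A redraw is realized by exchanging branches of unoccupied stages and sides of unoccupied diamonds. This is an isomorphism that fixes every mark and preserves the original features. So changes 1 and 2 preserve the law of the original transcript. Change 3 only refines the colors, so the original procedure can still be simulated. It is thus enough to bound all procedures in the modified process.

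For a fixed tuple, *time $t$* means just after its $t$-th move and the following redraw. Let $\sigma^t$ be its signs at time $t$. The sites of the marks are now determined by the moves. The sequence $(\sigma^t)$ is *admissible* for these sites, meaning that $\sigma^t_e=\sigma^{t-1}_e$ whenever the corridor of $e$ holds a mark at time $t$.

#### Step 2: The courier

The *star* of a station consists of its variables and the corridors of its links. Let $H_t$ be the set of stations whose star holds at least $k$ marks at time $t$.

There are fewer than $2k$ marks, so the stars of any two stations in $H_t$ share a mark. The two stations are therefore joined by a link whose corridor holds a mark. Since $\Gamma$ has no triangle, **$H_t$ is empty, a single station, or the two ends of a link whose corridor holds a mark.** In the last case we identify $H_t$ with that link.

A *trip* is a time interval $[t_0,t_1]$ with $t_0<t_1$ such that:

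- $H_{t_0}$ and $H_{t_1}$ each contain a terminal, and no $H_t$ strictly between them does;
- $H_t\cap H_{t+1}\neq\emptyset$ for $t_0\le t<t_1$.

Choose $s_t\in H_t\cap H_{t+1}$ by a fixed rule for $t_0\le t<t_1$. Let $s_{t_0-1}$ and $s_{t_1}$ be the terminals in $H_{t_0}$ and $H_{t_1}$. Then $s_{t-1},s_t\in H_t$ for all $t\in[t_0,t_1]$. This defines the *walk* of the trip, which at time $t$ either stays in place or traverses the link $H_t$.

There are two kinds of *readings*.

- If $H_t$ is a tag link, its current tag is a *tag reading* at time $t$.
- For each trip, the first coordinate of $\sum_{t:\,s_{t-1}\ne s_t}\sigma^t_{H_t}$ is a *trip reading* at time $t_1$.

We will show that a procedure learns nothing beyond the readings.

A *bubble* consists of two constraints $(e,1,c)$ and $(e,1,c+1)$ together with their two shared variables. In the next lemma the constraints may have arbitrary right-hand sides.

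**Lemma 5.** *Choose at most one bubble in each corridor, and suppose that no mark lies in a chosen bubble. Changing right-hand sides inside these bubbles changes neither the histogram nor the color of any node outside them.*

*Proof.* Partition the nodes into cells as follows. In a bubble with variables $y,y'$, the four nodes of $y$ form one cell, and so do the four nodes of $y'$. The nodes of each of its two constraints are grouped by their values outside $\{y,y'\}$. Every choice of those values gives a cell of four nodes. All remaining nodes form singleton cells.

Each constraint cell of a bubble is joined by a perfect matching to the cell of $y$, and likewise to the cell of $y'$. It is completely joined to the singleton variable nodes that define it, and has no other neighbors.

So the initial color of a node, and its number of neighbors in each cell, depend only on its cell. These data and the cell sizes are unaffected by the changed right-hand sides. By induction on the rounds, the colors are unaffected too. ∎

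**Lemma 6.** *Fix a finite record of moves and histograms of one tuple. If two admissible sign sequences give the same readings, then they give the same probability of observing these histograms when these moves are made.*

*Proof.* Let the sequences be $\sigma^t$ and $\tilde\sigma^t$ for $0\le t\le T$, and put $\Delta^t=\sigma^t+\tilde\sigma^t$. By convention there are no marks at time $T+1$.

*A potential.* We first find $\psi^t:H_t\to Z$ such that:

- (P1) $\psi^t$ and $\psi^{t+1}$ agree on $H_t\cap H_{t+1}$.
- (P2) If $H_t$ is a link $e=ss'$, then $\psi^t(s)+\psi^t(s')=\Delta^t_e$.
- (P3) All values have second coordinate $0$, and the values at terminals are $0$.

Consider a maximal time interval in which the sets $H_t$ are nonempty and consecutive sets intersect. There, (P1) and (P2) determine $\psi^{t+1}$ from $\psi^t$. A conflict could arise only if $H_t=H_{t+1}$ is a link $e$. But then $\Delta^t_e=\Delta_e^{t+1}$ by admissibility. So a solution exists on the interval, and it is unique up to an additive constant.

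Choose the constant so that $\psi$ vanishes at the first occurrence of a terminal, or at an arbitrary point if no terminal occurs. The tag readings agree, so all second coordinates vanish. The trip readings agree, so $\psi$ vanishes at every later occurrence of a terminal. This proves (P3).

*A change of variables.* Let $\varphi$ assign an element of $Z$ to each variable. Its *defect at time $t$* at a constraint is the sum of $\varphi$ over the scope, plus $\Delta_e^t$ if the constraint is $(e,1,1)$. Put $\varphi(s)=\sum_i\varphi(x_{s,i})$. As in (1), the defects in the corridor of $e=ss'$ sum to
$$\varphi(s)+\varphi(s')+\Delta^t_e. \tag{2}$$

Starting from $\varphi^{-1}=0$, we construct $\varphi^0,\dots,\varphi^T$ such that:

- (G1) $\varphi^t$ has second coordinate $0$ on station variables, and vanishes on terminal variables.
- (G2) $\varphi^t(s)=\psi^t(s)$ for $s\in H_t$, and $\varphi^t(s)=\psi^{t+1}(s)$ for $s\in H_{t+1}$.
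- (G3) Each corridor has at most one constraint with nonzero defect at time $t$. That constraint has the form $(e,1,c)$, where columns $c$ and $c+1$ hold no mark at time $t$ or $t+1$.
- (G4) $\varphi^t=\varphi^{t-1}$ on the scope of every site marked at time $t$.

Call a rail or column of a corridor *free* if it holds no mark at time $t$. Call a corridor *light* if it holds fewer than $k$ marks at time $t$. A light corridor has a free rail and a free column. Its *core* is the set of constraints on free rails or in free columns.

The core is connected through the horizontal variables of free rails and the vertical variables of free columns. None of these variables is in the scope of a marked site. Adding a constant to the variables along a path in the core moves a defect from one end of the path to the other, and respects (G4).

Consider the defects of $\varphi^{t-1}$ at time $t$. In light corridors they lie in the core. For $t=0$ this is clear, since there are no marks. For $t>0$ it follows from (G3) for $t-1$, because $\Delta$ changes only in unmarked corridors.

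A corridor that is not light belongs to the link $H_t$. It has at most one nonzero defect, and its defects sum to zero by (2), (G2) for $t-1$, and (P2). So it has no defect.

We now modify $\varphi^{t-1}$ in two steps.

1. Let $s\in H_{t+1}\setminus H_t$. Its star holds fewer than $k$ marks at time $t$. Hence its corridors are light, and for some $i$ the variable $x_{s,i}$ is unmarked and rail $i$ is free in all of them. Change the value at $x_{s,i}$ to obtain (G2). By (P3), this preserves (G1). The new defects lie in cores.
2. The marks at times $t$ and $t+1$ occupy at most $2k$ sites, and a corridor has $2k+1$ disjoint pairs of consecutive columns. In every light corridor, choose a pair $c,c+1$ that avoids these sites. Move all defects through the core to $(e,1,c)$.

The result is $\varphi^t$, and it satisfies (G1)–(G4).

*A bijection of trajectories.* The translation $(p,\alpha)\mapsto(p,\alpha+\varphi^t)$ preserves features by (G1). It maps $G(\sigma^t)$ isomorphically onto a graph that differs from $G(\tilde\sigma^t)$ only in the right-hand sides of the constraints with nonzero defect.

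Let $\boldsymbol v^0,\dots,\boldsymbol v^T$ be a trajectory of tuples that produces the record under $\sigma$, and put $\tilde{\boldsymbol v}^t=\boldsymbol v^t+\varphi^t$. By (G3) and Lemma 5, the histograms at time $t$ agree.

By (G4), $\tilde{\boldsymbol v}^{t+1}=\boldsymbol v^{t+1}+\varphi^t$. So $\tilde{\boldsymbol v}^{t+1}$ arises from $\tilde{\boldsymbol v}^t$ by moving the prescribed mark. Its destination lies outside the bubbles of (G3), so it has the prescribed color. That color class has the same size in both graphs.

The new trajectory therefore produces the record under $\tilde\sigma$, and has the same probability. The same translations give the inverse map. Summing over trajectories proves the lemma. ∎

#### Step 3: The reading game

By Lemma 6, the probability of a record $\tau_t$, given its moves and signs, is a function $g(\tau_t,\rho_t)$ of the record and the readings $\rho_t$ up to time $t$. The function $g$ does not depend on $w$ or $b$.

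The redraws depend on the marks only through their sites, and different tuples use independent randomness. So, given the transcript so far, the next move, and all signs up to time $t+1$, the next histogram has probability
$$g(\tau_{t+1},\rho_{t+1})\,/\,g(\tau_t,\rho_t).$$

Consequently the transcript can be generated by a randomized *player* who moves marks between sites and receives only the readings. The player does not depend on $w,b_1,\dots,b_r$. If it receives readings that no admissible sign sequence produces, it stops. We call this the *real game*.

A trip is *deep* if its walk traverses a link of the middle. In the *ideal game*, the reading of every deep trip is replaced by a fresh uniform bit. Tags do not depend on $w$ or the labels, and neither do signs outside the middle. So the ideal game does not depend on them. Let $P_0$ be the law of its transcript.

A *crossing* is a part $s_{t'-1},\dots,s_{t''}$ of a trip's walk that runs from one end of a chain to the other, with all intermediate stations strictly inside the chain. At every time in $[t',t'']$, the set $H_t$ contains one of these intermediate stations. The stage is therefore occupied throughout, and the tag of the branch is constant.

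A trip is *erased* if it contains a crossing of a noisy chain. A *play* consists of the player's choices, the readings, and all draws of the stage bits $f_i$. It is *$w$-bad* if it contains a deep trip that is not erased. This property is determined by the play and $w$.

**Lemma 7.** *A play that is not $w$-bad has the same probability in the real and ideal games.*

*Proof.* The player's choices contribute the same factor in both games. Fix the sites and the draws of the stage bits. The trip readings are then affine functions of the draws of the diamond bits, which are independent and uniform.

It suffices to show that the reading of each erased trip contains a draw that occurs in no other reading. The deep readings are then jointly uniform and independent of the others, as in the ideal game.

Take a noisy crossing during $[t',t'']$. At most $K$ diamonds are occupied at time $t'$, and at most $K$ at time $t''$. Since $R=2K+1$, some diamond $D$ of the chain is unoccupied at both times. Its bit is redrawn at both times. Its links are traversed at neither time, because a traversed link holds a mark.

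Hence the draws of $u_D$ made during $[t',t'')$ enter the readings only through this crossing. The two first links of $D$ form a cut between the ends of the chain, so the crossing traverses them an odd number of times in total. Each traversal contributes the current draw of $u_D$. One of these draws therefore has an odd coefficient. ∎

**Lemma 8.** *For uniformly random $w$, the ideal play is $w$-bad with probability at most $KQ\,(2^{-L}+2\cdot2^{K-L})$.*

*Proof. Trips from source to sink.* Such a trip crosses a chain in every middle stage. List the tag of the first crossing in each of these stages. If the trip is not erased, the list equals $w$. The ideal play is independent of $w$ and has at most $KQ$ trips. So these trips contribute at most $KQ\,2^{-L}$.

*Other deep trips.* Fix a tuple, a time $\tau\ge1$, and an outer block $B$. Let $E(\tau,B)$ be the event that, for every stage of $B$:

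- there is a tag reading in that stage after time $\tau$;
- the first such reading, at time $t$ say, equals $0$;
- no trip of the tuple ends strictly between $\tau$ and $t$.

At least $L-K$ stages of $B$ are unoccupied at time $\tau$, and their bits are redrawn then. Until another trip ends, the player receives only tag readings from this tuple. If both kinds of reading arrive together, regard the tag as arriving first.

During this period, nothing received before the first tag reading in such a stage $i$ depends on the draws of $f_i$ made from time $\tau$ on. That reading is therefore uniform, given everything received earlier. So, conditionally on the player making move $\tau$ of this tuple, $E(\tau,B)$ has probability at most $2^{K-L}$. A union bound over the at most $KQ$ moves and the two blocks gives $2KQ\,2^{K-L}$.

It remains to show that one of these events occurs if a deep trip $[t_0,t_1]$ is not erased and does not run from source to sink. Such a trip starts at the sink or ends at the source. So its walk visits the right end of an outer block $B$ and later its left end. Choose $\tau$ so that $s_{\tau-1}$ is this visit to the right end. Then $H_\tau$ is not a tag link of $B$.

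Fix a stage of $B$. Its two tag links form a cut of $\Gamma$, which the walk must pass. Let $t\le t_1$ be the first time after $\tau$ at which $H_t$ is one of these links. The station $s_{t-1}\in H_t$ is still to the right of the cut, so it is the left end of a chain of the stage.

Since its last visit to the right end of the stage, the walk has stayed in that chain and has crossed it. The stage has been occupied from the start of this crossing until time $t$. So the tag read at time $t$ is the tag of the crossing. The trip is not erased, and $B$ is an outer block, so this tag is $0$. No trip ends strictly between $\tau$ and $t$. Thus $E(\tau,B)$ occurs. ∎

By Lemma 7, $\mathrm{TV}(P_w,P_0)$ is at most the probability that the ideal play is $w$-bad. Lemma 8 now gives
$$\mathbb E_w\,\mathrm{TV}(P_w,P_0)\le 3KQ\,2^{K-L}\le 3k\,4^k\,Q\,2^{-L}.$$
This proves Theorem 1(b). ∎

### A.3 Proof of Theorem 3 and Corollary 4

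**One tuple as an environment.** A tuple of order $k$ has $N=n^k$ possible states, and its observation is the histogram. Fix an order on colors. There are $A=kn$ actions: action $(j,r)$ moves mark $j$ to the $r$-th color of the sorted histogram, counted with multiplicity.

A history of length $t$ is $h=(o_0,a_1,o_1,\dots,a_t,o_t)$. For a randomized policy $\pi$, let $\pi(h)$ be the probability that it plays the actions of $h$ when fed the observations of $h$. Thus $\pi(hao)=\pi(ha)$ and $\sum_a\pi(ha)=\pi(h)$.

Let $B_{a,o}(x',x)$ be the probability that action $a$ takes state $x$ to $x'$ and yields observation $o$. Then
$$\sum_o\|B_{a,o}z\|_1\le\|z\|_1\qquad(z\in\mathbb R^N). \tag{3}$$
Let $q_{o_0}\in\mathbb R^N$ equal $1/N$ on the states with observation $o_0$ and $0$ elsewhere, and put $q_{hao}=B_{a,o}q_h$. The probability of history $h$ with final state $x$ is $\pi(h)q_h(x)$. Primes denote the same objects for another graph $G'$.

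Let $d(G,G')$ be the largest total variation distance between the laws of length-$T$ histories, over all policies. An agent with $T$ runs uses at most $T$ tuples. Switch these tuples from $G$ to $G'$ one at a time, treating the other tuples as private randomness of a policy. This shows that its transcript laws are within $T\,d(G,G')$. After replacing $\varepsilon$ by $\varepsilon/T$, it therefore suffices to find $\widehat G$ with $d(G,\widehat G)\le\varepsilon$.

**Meeting experiments.** The experiment $C(\mu,t)$ runs a policy $\mu$ for $t$ moves on each of two independent tuples. It returns the two histories and a bit saying whether the final tuples are equal. The outcome $(h,\tilde h,1)$ has probability
$$\mu(h)\,\mu(\tilde h)\,\langle q_h,q_{\tilde h}\rangle. \tag{4}$$
One tuple of order $2k$ performs this experiment in $2t+1$ runs. Indeed, its colors determine the colors under either half of the marks, and its histogram shows which marks coincide.

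**The procedure.** Put
$$\gamma=\frac{\varepsilon}{6AN^2T},\qquad \eta=\frac{\gamma}{2N},\qquad \kappa=\frac{\eta}{2\sqrt N},\qquad J=1+\Big\lceil (T+1)N\log_2\frac1\kappa\Big\rceil,$$
$$\Lambda=J(T+1)A,\qquad \delta=\Big(\frac{\eta}{4\Lambda N^{3/2}}\Big)^2 .$$

One run reveals the multiset of node features. Fix an assignment of these features to $[n]$, and let $\mathcal M$ be the set of all graphs on $[n]$ with that assignment. Then $|\mathcal M|\le2^{n^2}$, and up to isomorphism $G\in\mathcal M$. Put
$$S=\big\lceil 8\delta^{-2}\ln\big(2|\mathcal M|^2J(T+1)/\varepsilon\big)\big\rceil.$$

The procedure keeps a list of policies, which initially contains only the uniformly random policy. It performs at most $J$ rounds of the following steps.

1. Let $\mu$ be the policy that picks a listed policy and a time in $\{0,\dots,T\}$ uniformly, follows that policy up to that time, and then acts uniformly at random. Draw $S$ samples of $C(\mu,t)$ for each $t\le T$.
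2. For each $t$ and each ordered pair of graphs in $\mathcal M$, consider the set of outcomes of $C(\mu,t)$ that are more likely under the first graph than under the second. Call $G'\in\mathcal M$ *consistent* if it gives every such set a probability within $\delta/4$ of its empirical frequency.
3. If all consistent graphs are within $d$-distance $\varepsilon$ of each other, output one of them. Otherwise append a policy under which two consistent graphs have history laws more than $\varepsilon$ apart.

If no graph is consistent, or the rounds run out, the output is arbitrary. The number of runs is at most $1+J(T+1)S(2T+1)=\mathrm{poly}(n^k,T,1/\varepsilon)$.

By Hoeffding's inequality, with probability at least $1-\varepsilon$ the graph $G$ is consistent in every round. Assume this from now on. An output made in step 3 is then correct, so we only need to bound the number of rounds.

The sets belonging to the pair $(G,G')$ show that every consistent $G'$ satisfies
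$$\text{the laws of }C(\mu,t)\text{ under }G\text{ and }G'\text{ are within }\ell_1\text{-distance }\delta,\text{ for all }t\le T. \tag{5}$$

**Lemma 9.** *Under (5), there are matrices $\Phi_0,\dots,\Phi_T$ of operator norm at most $1$ such that the residuals $r_h=q'_h-\Phi_{|h|}q_h$ satisfy*
$$\Big\|\sum_{|h|=t}c(h)\,r_h\Big\|_2\le2N\sqrt\delta\qquad\text{whenever }|c(h)|\le\mu(h)\text{ for all }h.$$

*Proof.* Fix $t$. The vectors $\sum_hc(h)(q_h,q'_h)$ with $|c|\le\mu$ form a compact subset of $\mathbb R^{2N}$. Choose from it a basis of its span that has maximum volume, with $m\le2N$ elements. By Cramer's rule, every element of the set has coefficients in $[-1,1]$ in this basis.

Let $U$ and $U'$ be the $N\times m$ matrices formed by the two halves of the basis vectors. By (4) and (5), every entry of $U^\top U-U'^\top U'$ has absolute value at most $\delta$. So this matrix has operator norm at most $m\delta$.

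Put $X=(U^\top U)^{1/2}$ and $X'=(U'^\top U')^{1/2}$. The square root is monotone in the positive semidefinite order [21]. Hence
$$X\preceq(X'^2+m\delta I)^{1/2}\preceq X'+\sqrt{m\delta}\,I.$$
By symmetry, $\|X-X'\|\le\sqrt{m\delta}$.

Take polar decompositions $U=PX$ and $U'=P'X'$, with $P,P'$ partial isometries and $P^\top U=X$. Put $\Phi_t=P'P^\top$. Then $U'-\Phi_tU=P'(X'-X)$. This matrix maps every vector of $[-1,1]^m$ to a vector of norm at most $m\sqrt\delta$. ∎

For $y\in\mathbb R^N$, define $\|y\|_{\pi,t}=\sum_{|h|=t}\pi(h)\,|\langle y,q_h\rangle|$. This seminorm refers only to the true graph $G$.

**Lemma 10.** *Suppose that $\pi$ is appended in some round. Then there are $t\le T$ and $y$ with $\|y\|_\infty\le2\sqrt N$ such that $\|y\|_{\pi,t}\ge\gamma$, while $\|y\|_{\nu,t}\le\eta$ for every previously listed policy $\nu$.*

*Proof.* By the triangle inequality, some consistent $G'$ satisfies
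$$\sum_{|h|=T}\pi(h)\,|\mathbf 1^\top(q'_h-q_h)|>\varepsilon. \tag{6}$$
Apply Lemma 9 to $G'$. Define $E_{t,a,o}=B'_{a,o}\Phi_t-\Phi_{t+1}B_{a,o}$ and $y_*=\Phi_T^\top\mathbf 1-\mathbf 1$. Then
$$r_{hao}=B'_{a,o}r_h+E_{t,a,o}q_h\qquad(|h|=t<T), \tag{7}$$
$$\mathbf 1^\top(q'_h-q_h)=\mathbf 1^\top r_h+\langle y_*,q_h\rangle\qquad(|h|=T). \tag{8}$$

The *candidates* for $y$ are the rows of the matrices $E_{t,a,o}$, each taken at its time $t$, and $y_*$, taken at time $T$. At most $2N$ observations occur in $G$ or $G'$. So there are at most $2AN^2T+1\le3AN^2T$ candidates. By (3) and $\|\Phi_t\|\le1$, their entries have absolute value at most $\sqrt N+1\le2\sqrt N$.

*Every candidate is small on listed policies.* Let $\nu$ be listed. By construction $\nu(h)\le\Lambda\mu(h)$, and $\nu(h)\le\Lambda\mu(hao)$ if $|h|<T$. For a candidate $y$ at time $t$, put $c(h)=\nu(h)\operatorname{sgn}\langle y,q_h\rangle$.

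If $y$ is a row of $E_{t,a,o}$, then by (7) the number $\|y\|_{\nu,t}$ is a coordinate of
$$\sum_hc(h)\,r_{hao}-B'_{a,o}\sum_hc(h)\,r_h.$$
By Lemma 9 and (3), it is at most $(1+\sqrt N)\,2\Lambda N\sqrt\delta\le\eta$. For $y_*$, we use (8), (5) and Lemma 9 to get
$$\|y_*\|_{\nu,T}\le\Lambda\delta+2\Lambda N^{3/2}\sqrt\delta\le\eta.$$

*Some candidate is large on $\pi$.* Put $e_t=\sum_{|h|=t}\pi(h)\|r_h\|_1$. Histories of length $0$ have $\pi(h)=\mu(h)=1$. Applying Lemma 9 once for each coordinate therefore gives $e_0\le2N^2\sqrt\delta\le\varepsilon/2$.

By (7) and (3), the increment $e_{t+1}-e_t$ is at most the sum of $\|y\|_{\pi,t}$ over the candidates at time $t$. By (6) and (8), $\varepsilon<e_T+\|y_*\|_{\pi,T}$. Hence the seminorms of all candidates sum to more than $\varepsilon/2$, and one of them is at least $\gamma$. ∎

**The number of rounds.** Let $Y_t\subset\mathbb R^N$ consist of the standard basis vectors multiplied by $\kappa$, together with all vectors $\sum_{|h|=t}c(h)q_h$ such that $|c|\le\nu$ for some listed policy $\nu$. Let $V_t$ be the largest absolute determinant of $N$ vectors from $Y_t$. All these vectors have $\ell_1$-norm at most $1$, so $\kappa^N\le V_t\le1$. No $V_t$ decreases when the list grows.

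Suppose that $\pi$ is appended, and take $t$ and $y$ from Lemma 10. Let $z_1,\dots,z_N$ attain the old value of $V_t$. Then $|\langle y,z_j\rangle|\le\eta$ for all $j$.

The new set $Y_t$ contains a vector $z=\sum_j\lambda_jz_j$ with $\langle y,z\rangle\ge\gamma=2N\eta$. So $|\lambda_j|\ge2$ for some $j$. Replacing $z_j$ by $z$ shows that $V_t$ at least doubles.

Therefore at most $(T+1)N\log_2(1/\kappa)\le J-1$ policies are appended, and the procedure stops in step 3 within $J$ rounds. This proves Theorem 3. ∎

**Proof of Corollary 4.** Draw $m=\lceil8\varepsilon^{-2}\ln(4|\Pi|/\varepsilon)\rceil$ labeled graphs. By Hoeffding's inequality, with probability at least $1-\varepsilon/2$, every agent in $\Pi$ has an average expected loss on the sample within $\varepsilon/4$ of its true expected loss.

Apply Theorem 3 with parameter $\varepsilon/(4m)$ to each sampled graph $G$. With probability at least $1-\varepsilon/4$, all applications succeed. Replacing each $G$ by $\widehat G$ then changes each average by at most $\varepsilon/4$.

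The averages on the graphs $\widehat G$ can be computed without further runs on the inputs. An agent that minimizes this average is within $\varepsilon$ of the best in $\Pi$. ∎
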